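# Learning by Deleting Support Vectors under Capacity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a fixed fraction of a population can be inspected, a classifier is as good as the cases it ranks first. Fraiman and Fraiman proposed to improve the ranking of a trained support vector machine by deleting support vectors, without refitting the remaining weights. We ask which rankings can be produced in this way, and answer the question for the Gaussian kernel with any fixed bandwidth and class densities bounded above and below on $[0,1]^d$. Keep at most $s$ bounded support vectors from a training sample of size $n$, where $n^\varepsilon\le s\le n^{1-\varepsilon}$. Up to scale, the resulting scores approximate every polynomial of degree $c\,s^{1/(d+1)}$. Conversely, all their level sets are nearly those of polynomials of degree $A\,s^{1/(d+1)}$. It follows that, with training and calibration samples of equal size, selecting bounded support vectors attains the minimax rate over a Hölder class if and only if the smoothness exceeds $1/2$, in every dimension. We also prove that exhaustive search over all subsets of all support vectors is consistent.

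## 1 Introduction

An audit office that can examine one file in a hundred needs a score that puts the right files first. Suppose it has already trained a support vector machine (SVM). Fraiman and Fraiman [9] suggest keeping a subset of the support vectors, with their weights unchanged, and thresholding the reduced score at the available capacity. The subset is chosen to detect as many rare cases as possible. A greedy version performs well in their experiments, and they leave consistency and rates open.

Behind that problem lies a more basic question: *which scores does a trained machine contain?* There are reasons to expect too few. The bandwidth is fixed, and almost all weights have the same absolute value. Resolving fine detail with wide Gaussians normally takes huge, precisely tuned coefficients. There are also reasons to expect too many. Under label noise the number of support vectors grows linearly with $n$ [15], so a union bound over their subsets cannot exclude overfitting.

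This paper makes three contributions. First, we identify the scores. Put
$$
p_s=\left(\frac{s\log(en/s)}{\log n}\right)^{1/(d+1)} .
$$
Subsets of at most $s$ bounded support vectors behave like the polynomials of degree of order $p_s$ (Theorems 1 and 2). The exponent has a simple explanation. A subset carries about $s\log(en/s)$ bits, and making degree $p$ visible requires prescribing about $p^d$ moments to about $p\log n$ bits each.

Second, we determine the statistical value of deletion. For Hölder smoothness $\beta>1/2$, keeping $n^{(d+1)/(2\beta+d)}$ support vectors gives the minimax rate $n^{-\beta/(2\beta+d)}$. There is no logarithmic loss, and neither the bandwidth nor the cost parameter is tuned. For $\beta\le1/2$, even an oracle choosing among the bounded support vectors misses this rate (Corollary 1).

Third, we show that the unrestricted search, which may also use free support vectors, is consistent. A calibration sample of size slightly above $n^{d/(d+1)}$ suffices (Theorem 5).

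Section 2 sets up the problem and describes the support vectors. Section 3 identifies the scores, Section 4 derives the rates, and Section 5 treats free support vectors. Section 6 concludes.

### Relation to existing work

Methods for sparsifying an SVM, such as [5, 8], recompute coefficients and aim to preserve the performance of the original machine. Minimax rates with a fixed Gaussian bandwidth are known for spectral regression algorithms, with fitted real coefficients and exponentially small regularization [11]. Here the coefficients are confined to $\{0,\pm C\}$ and their signs are dictated by the labels.

The closest results in spirit are strong lottery ticket theorems, which prune a random network by solving random subset sum problems [12, 14]. Subsets of prescribed size are treated in [13], and vector-valued sums in [2]. Those results use independent summands. Our summands are selected by an optimization over the whole sample, and they lie on a $d$-dimensional surface in a space whose dimension is a power of $n$. The exchange argument of Section 3.2 handles both features.

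Several tools are borrowed. Lemma 1 is a variant of Yomdin's Remez inequality [16], using the ray argument of Brudnyi and Ganzburg. Approximation through derivatives of one Gaussian appears in [6], and Lemma 4 is a standard estimate of van der Corput type [7]. Fourier analysis of random signed sums is familiar from discrepancy theory [10]. That analytic kernels leave few points on the margin goes back to Steinwart [15]. For $d=1$, our exponent parallels the $O(\sqrt n)$ bound on the order of vanishing at $1$ of polynomials with coefficients in $\{0,\pm1\}$ [3], whose proof also suggested our use of a peaked Chebyshev polynomial.

## 2 Theoretical Framework

We first fix notation. We then relate sums of Gaussians to the moments of their centers, and finally locate a region rich in bounded support vectors.

### 2.1 Setup and notation

Let $X\in\Omega=[0,1]^d$ have law $\mu$. Let $Y=0$ denote the minority class, with $\pi_0=\mathbb P(Y=0)\in(0,1/2]$ and $\eta(x)=\mathbb P(Y=0\mid X=x)$. We assume that the class densities satisfy
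$$
\kappa\le f_0,f_1\le1/\kappa\quad\text{on }\Omega \tag{1}
$$
for some $\kappa\in(0,1)$. This allows $\eta<1/2$ everywhere, in which case the Bayes classifier flags nothing.

We identify a classifier with the set $E\subseteq\Omega$ that it flags. For a capacity $b\pi_0\in(0,1)$, the capacity-adjusted detection rate of [9] is
$$
M(E)=\frac1{\pi_0}\int\eta\,\phi_E\,d\mu,\qquad \phi_E=\min\Big\{1,\frac{b\pi_0}{\mu(E)}\Big\}\mathbf 1_E .
$$
Write $M^\star=\sup_EM(E)$.

Let $G(x)=e^{-\gamma|x|^2}$ with $\gamma>0$ fixed, and let $\mathcal H$ be the associated reproducing kernel Hilbert space. Given an i.i.d. training sample of size $n$, put $\sigma_i=1-2Y_i$, so that high scores indicate the minority class. The SVM score $f=g+a$ minimizes $\frac12\|g\|_{\mathcal H}^2+C\sum_i(1-\sigma_if(X_i))_+$. It has the form $f=a+\sum_i\alpha_i\sigma_iG(\cdot-X_i)$, where $0\le\alpha_i\le C$ and
$$
\sum_i\alpha_i\sigma_i=0,\qquad \alpha_i<C\Rightarrow\sigma_if(X_i)\ge1,\qquad \alpha_i>0\Rightarrow\sigma_if(X_i)\le1. \tag{2}
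$$
The support vectors form the set $SV=\{i:\alpha_i>0\}$. Those in $SV_C=\{i:\alpha_i=C\}$ are *bounded*, and the others are *free*. For nonempty $S\subseteq SV$, let
$$
f_S=\sum_{i\in S}\alpha_i\sigma_iG(\cdot-X_i),\qquad \hat E_S=\{x\in\Omega:f_S(x)>t_S\}.
$$
Here $t_S$ is the $(\lfloor mb\pi_0\rfloor+1)$-th largest value of $f_S$ on an independent calibration sample of size $m$. Almost surely $f_S$ is a nonconstant analytic function, so there are no ties.

**Definition 1.** The classifier $\hat g_s$ is a set $\hat E_S$ containing the most minority calibration points, among all $S\subseteq SV_C$ with $1\le|S|\le s$. If there is no such $S$, it flags nothing.

This is the empirical form of the selection rule of [9], with $s$ in the role of their $n_{\max}$. The restriction to bounded support vectors is lifted in Section 5.

**Conventions.** Fix $\varepsilon\in(0,1)$ and $K\ge1$. Throughout, $0<C\le n^K$, $n^\varepsilon\le s\le n$, and $n$ is sufficiently large. Positive constants $A,c$ may change from line to line and, unless stated otherwise, depend only on $d,\gamma,\kappa,\pi_0,\varepsilon,K$. *With high probability* means with probability at least $1-An^{-K}$. We write $\|\cdot\|$ for the supremum norm on $\Omega$, $|E|$ for Lebesgue measure, and $\nu$ for a multi-index.

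For a polynomial $q$ of degree at most $\ell$, let $|q|_1$ be the sum of the absolute values of its coefficients. We use Markov's inequality and the usual coefficient bound:
$$
\|\partial_jq\|\le2\ell^2\|q\|,\qquad |q|_1\le A^\ell\|q\|. \tag{3}
$$
The class $\mathcal P_\ell$ of sets $\{x\in\Omega:q(x)>0\}$ with $\deg q\le\ell$ has VC dimension at most $(\ell+1)^d$. We use two standard bounds [4, Sections 3 and 5].

* **(V1)** For a class of VC dimension $v\ge1$, both the expected uniform deviation and the Rademacher average on $m$ points are at most $A\sqrt{v/m}$.
* **(V2)** For a class with shatter coefficients $\mathcal S(\cdot)$, with probability at least $1-\delta$ every member $E$ contains at most $2n\mu(E)+4\log(4\mathcal S(2n)/\delta)$ of $n$ sample points.

### 2.2 Gaussian sums and their moments

Put $H_\nu=(-1)^{|\nu|}\partial^\nu G/\nu!$. Since $|G(z)|\le e^{\gamma|\operatorname{Im}z|^2}$ on $\mathbb C^d$, Cauchy's estimates give $|H_\nu|\le e^{\gamma d}$ on $\mathbb R^d$. For real $x,t$ and $v\in[-1,1]^d$, they also give
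$$
\frac1{(\ell+1)!}\Big|\frac{d^{\ell+1}}{dt^{\ell+1}}G(x+tv)\Big|\le\tau_\ell:=\Big(\frac{e^{\gamma d}}{\sqrt{\ell+1}}\Big)^{\ell+1}. \tag{4}
$$
In particular,
$$
\Big|G(x-v)-\sum_{|\nu|\le\ell}v^\nu H_\nu(x)\Big|\le\tau_\ell. \tag{5}
$$

**Lemma 1.** *Let $u$ be smooth on $\Omega$ and let $\ell\ge1$. Suppose that for all $x,y\in\Omega$, the derivative of order $\ell+1$ of $t\mapsto u(x+t(y-x))$ is bounded by $(\ell+1)!\,\tau$ on $[0,1]$. If $\{|u|\le\delta\}$ has measure at least $\theta>0$, then $\|u\|\le\delta(2ed/\theta)^\ell+\tau$.*

*Proof.* Let $|u(x)|=\|u\|$. Integration in polar coordinates around $x$ gives a segment from $x$ to $\partial\Omega$ on which $\{|u|\le\delta\}$ has relative length at least $\theta/d$. Parametrize it by $[0,1]$. In this subset choose $t_0<\dots<t_\ell$ with $t_j-t_i\ge(j-i)\theta/(d\ell)$ for $i<j$. Lagrange interpolation with remainder, evaluated at $0$, gives
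$$
|u(x)|\le\delta\sum_{j=0}^\ell\frac{(d\ell/\theta)^\ell}{j!(\ell-j)!}+\tau\le\delta(2ed/\theta)^\ell+\tau.\qquad\square
$$

**Lemma 2.** *Let $r\ge1$ and $\deg q\le r$. There are real numbers $a_\nu$, indexed by $1\le|\nu|\le3r+2$, such that*
$$
\sum_\nu|a_\nu|\le A^rr^{6r}|q|_1,\qquad \sup_{[-1,1]^d}\Big|q-\sum_\nu a_\nu H_\nu\Big|\le\frac{A^r}{r!}|q|_1 .
$$

*Proof.* Integrate $q$ termwise to obtain $\bar q$ with $\partial_1\bar q=q$ and $|\bar q|_1\le|q|_1$. Let $e_r(t)=\sum_{j\le r}t^j/j!$ and $W(x)=e_r(\gamma|x|^2)G(x)$. Since $(e_r(t)e^{-t})'=-t^re^{-t}/r!$, we have $|W-1|+|\partial_1W|\le A^r/r!$ on $[-1,1]^d$. Hence $\partial_1(\bar qW)$ approximates $q$ to the stated accuracy.

The function $\bar qW$ is $G$ times a polynomial of degree at most $3r+1$ and coefficient norm at most $e^{\gamma d}|q|_1$. Apply repeatedly the identity
$$
x_j\partial^\nu G=-(2\gamma)^{-1}\partial^{\nu+\mathbf e_j}G-\nu_j\partial^{\nu-\mathbf e_j}G .
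$$
This writes $\bar qW$ as a combination of the $\partial^\nu G$ with $|\nu|\le3r+1$, whose absolute coefficients sum to at most $(Ar)^{3r+1}|q|_1$. Now apply $\partial_1$ and use $\nu!\le(3r+2)!$. $\square$

**Definition 2.** A function $u$ is *$\ell$-regular* if for every $t\in\mathbb R$ there are $E^-,E^+\in\mathcal P_\ell$ with
$$
E^-\subseteq\{u>t\}\subseteq\{u\ge t\}\subseteq E^+,\qquad|E^+\setminus E^-|\le n^{-K}.
$$

The next lemma says that a Gaussian sum is regular unless all its low moments are extremely small.

**Lemma 3.** *Fix $B\ge1$, and let $p$ be an integer with $n^{1/B}\le p\le n$. Let $u=\sum_{i\le n}c_iG(\cdot-x_i)$, where $x_i\in\Omega$ and $|c_i|\le1$. If $|\sum_ic_ix_i^\nu|\ge n^{-Bp}$ for some $|\nu|\le p$, then $u$ is $Ap$-regular, where $A$ also depends on $B$.*

*Proof.* We choose large integer constants $B_1,\dots,B_4$ in turn, using that $\log p$ is comparable to $\log n$.

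*Step 1: a Taylor coefficient is not too small.* The Taylor coefficients of $u$ at $0$ are $u_\nu=\sum_ic_iH_\nu(x_i)$. Apply Lemma 2 to the monomial in the hypothesis, with $r=B_1p$ so large that $nA^r/r!\le n^{-Bp}/2$. Then $|\sum_\nu a_\nu u_\nu|\ge n^{-Bp}/2$. Hence $|u_\nu|\ge n^{-B_2p}$ for some $1\le|\nu|\le3r+2$.

*Step 2: neighborhoods of level sets are small.* Let $q_\ell$ be the Taylor polynomial of $u$ of degree $\ell$. By (4), $\|u-q_\ell\|\le n\tau_\ell$. Take $\ell=B_3p\ge3r+2$ with $n\tau_\ell\le n^{-(B_2+2)p}$. The coefficient found in Step 1 is not the constant one, so (3) gives, for every $t$,
$$
\|u-t\|-n\tau_\ell\ge A^{-\ell}n^{-B_2p}-2n\tau_\ell\ge n^{-(B_2+1)p}.
$$
Put $\delta=n^{-(B_2+1)p-(K+1)\ell}$. Lemma 1 yields $|\{|u-t|\le\delta\}|\le2ed\,n^{-K-1}\le n^{-K}$.

*Step 3: conclusion.* Take $q=q_{B_4p}$ with $\|u-q\|\le\delta/3$, and set $E^\pm=\{q>t\mp\delta/2\}$. The required inclusions hold, and $E^+\setminus E^-\subseteq\{|u-t|\le\delta\}$. $\square$

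### 2.3 The supply of bounded support vectors

Let $\ell_0=\lceil\log n\rceil$ and $h=\ell_0^{-2d-3}$. Partition $\Omega$ into cubes of side $h$, called *cells*.

**Proposition 1.** *With high probability, the following hold.*

*(i) There are at most $N_n:=\sqrt n(\log n)^{5d+2}$ free support vectors.*

*(ii) There are a cell $Q$ and a class $y$ such that $SV_C$ contains all training points of class $y$ in $Q$, and at least $c_1nh^d$ points of the other class in $Q$. Here $c_1>0$ is a constant.*

*Proof.* Put $\xi(x)=(x_1+\dots+x_d)/d$, $\xi_i=\xi(X_i)$ and $\vartheta=(\log^2n/n)^{1/d}$. By (1), Chernoff bounds and union bounds, the following hold with high probability.

* Each cube of the grids of sides $h$ and $1/(4d\ell_0^2)$ contains, from each class, at least $cn$ times its volume in points.
* Each class has a point with $\xi_i\le\vartheta/2$, and at most $A\log^2n$ points have $\xi_i\le\vartheta$.
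* Any two of the $\xi_i$ differ by at least $e^{-\log^2n}$.

Write $c_i=\alpha_i\sigma_i/C$ and $r=\lceil n^{1/(2d)}\log^5n\rceil$.

*Step 1: the case where one class lies entirely in $SV_C$.* Choose $j$ in that class with $\xi_j\le\vartheta/2$. With $T_r$ the Chebyshev polynomial, set
$$
q=T_r\Big(\frac{1+\vartheta-2\xi}{1-\vartheta}\Big)\prod_{i\ne j:\ \xi_i\le\vartheta}(\xi-\xi_i).
$$
Then $\deg q\le2r$, $\|q\|\le6^r$, and $|q(X_i)|\le1$ for $i\ne j$. On the other hand,
$$
|q(X_j)|\ge\tfrac12(1+\sqrt\vartheta)^re^{-A\log^4n}\ge n.
$$
Since $|c_j|=1$, we get $|\sum_ic_iq(X_i)|\ge1$. By (3), $|\sum_ic_iX_i^\nu|\ge A^{-r}$ for some $|\nu|\le2r$.

*Step 2: the remaining case.* Now each class has a point with $\alpha_i<C$. By (2), $f$ takes a value at least $1$ and a value at most $-1$. Thus $\|f-a\|/C\ge n^{-K}$. Since $\tau_{\ell_0}$ decays faster than every power of $n$, (5) gives $|\sum_ic_iX_i^\nu|\ge n^{-K-1}$ for some $|\nu|\le\ell_0$.

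We also prove (ii) in this case. Let $q$ be the Taylor polynomial of $f$ of degree $\ell_0$, so that $\|f-q\|\le Cn\tau_{\ell_0}\le1/4$. By (3), on some grid cube of side $1/(4d\ell_0^2)$ the polynomial $q$ has constant sign and $|q|\ge\|q\|/2$. The points of the opposite sign in that cube contribute at least $cn\ell_0^{-2d}\|q\|$ to the total hinge loss. Comparison with the zero function shows that this total is at most $n$. Hence $\|q\|\le A\ell_0^{2d}$.

By (3) again, $q$ varies by at most $A/\ell_0\le1/4$ on each cell. Therefore $|f|<1$ on a cell containing a zero of $f$. By (2), all training points of that cell belong to $SV_C$.

*Step 3: conclusion.* In both cases Lemma 3 applies with $p=2r$, so $f$ is $Ar$-regular. Free support vectors lie in $\{f=1\}\cup\{f=-1\}$. Each of these two sets is contained in a difference of members of $\mathcal P_{Ar}$ of measure at most $1/n$. Such differences have $\log\mathcal S(2n)\le Ar^d\log n$. By (V2), with high probability there are at most $Ar^d\log n\le N_n$ free support vectors.

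Finally, in the case of Step 1, the identity $\sum_ic_i=0$ shows that the other class has at least $cn-N_n$ bounded support vectors. Some cell contains at least a fraction $h^d$ of them. $\square$

## 3 The Scores Obtainable by Deletion

For an integer $p\ge1$, let $V(x)=(x^\nu)_{1\le|\nu|\le p}\in\mathbb R^D$, where $p^d/d!\le D\le(p+1)^d$. We study signed sums of these vectors with the test function
$$
\Lambda(v)=\prod_\nu(1-|v_\nu|/\delta)_+=\mathbb E_\Theta\,e^{\mathrm i\Theta\cdot v}. \tag{6}
$$
The coordinates of $\Theta$ are independent with the Fejér density, which is symmetric and bounded by $\delta/(2\pi)$.

**Lemma 4.** *The function $\chi(\theta)=\int_\Omega e^{\mathrm i\theta\cdot V(x)}dx$ satisfies $|\chi(\theta)|\le A_0|\theta|_\infty^{-1/(2p)}$, where $A_0\ge1$ depends only on $d$.*

*Proof.* Let $q=\theta\cdot V$. By (3), some $j$ has $\Gamma:=\|\partial_jq\|\ge A^{-p}|\theta|_\infty$. It suffices to show $|\chi(\theta)|\le(2ed+9)\Gamma^{-1/(2p)}$, and we may assume $\Gamma^{1/(2p)}\ge2$.

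By Lemma 1 with $\tau=0$, the set $\{|\partial_jq|\le\sqrt\Gamma\}$ has measure at most $2ed\,\Gamma^{-1/(2p)}$. On each line parallel to the $j$-th axis, its complement splits into at most $3p$ intervals on which $\partial_jq$ is monotone. Integration by parts bounds the integral of $e^{\mathrm iq}$ over each interval by $3/\sqrt\Gamma$. Finally, $p/\sqrt\Gamma\le\Gamma^{-1/(2p)}$. $\square$

### 3.1 A complexity bound

**Lemma 5.** *Let $p=\lceil p_s\rceil$. There is a constant $B$ such that, with high probability,*
$$
\Big|\sum_ie_iV(X_i)\Big|_\infty\ge n^{-Bp}
$$
*for every nonzero $e\in\{-1,0,1\}^n$ with at most $2s$ nonzero entries.*

*Proof.* For a large constant $B_0$, put $\delta=n^{-3B_0p}$ and $T=n^{2B_0p}$. Note that $\Lambda(v)\ge1/2$ when $|v|_\infty\le\delta/(2D)$. Fix $e$ with $j$ nonzero entries. The joint density of the corresponding points is at most $\kappa^{-j}$, so
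$$
\mathbb P\Big(\Big|\sum_ie_iV(X_i)\Big|_\infty\le\frac\delta{2D}\Big)\le2\kappa^{-j}\,\mathbb E|\chi(\Theta)|^j\le2\kappa^{-j}\big[n^{-B_0pD}+(A_0n^{-B_0})^j\big].
$$
The last step uses $\mathbb P(|\Theta|_\infty\le T)\le(T\delta)^D$ and Lemma 4.

Now sum over $e$. The first terms contribute at most
$$
2\Big(\frac{2en}{\kappa s}\Big)^{2s}n^{-B_0pD}\le2n^{(A-B_0/d!)p^{d+1}},
$$
by the definition of $p_s$. The second terms contribute at most $2\sum_{j\ge1}(2A_0n^{1-B_0}/\kappa)^j$. Both bounds are below $n^{-K}$ when $B_0$ is large. Take $B=3B_0+d+1$. $\square$

**Theorem 1.** *With high probability, $f_S$ is $Ap_s$-regular for every $S\subseteq SV_C$ with $1\le|S|\le s$.*

*Proof.* The coefficients of $f_S/C$ lie in $\{-1,0,1\}$. Combine Lemmas 5 and 3, noting that $p_s\ge n^{\varepsilon/(d+2)}$. $\square$

### 3.2 Reaching every polynomial

For the converse we must prescribe moments using only the points that the SVM has kept. We place points of one class in the first column of an array and fill the other columns with points of the other class. Exchanging an entry of the first column for another entry of its row then produces a pair with opposite signs.

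Consider an array $(U_{ji})_{j\le k,\,i\le R}$ of points of $\Omega$. A *choice* $\mathbf i\in\{1,\dots,R\}^k$ has sum $v_{\mathbf i}=\sum_jV(U_{j,i_j})$. Let $v$ be the sum of the first column. Fix $\delta\in(0,1]$ and put
$$
T=(A_0^2R)^p,\qquad\rho=1/(DTR).
$$
Call the array *good* if, for every $w$ with $|w|_\infty\le\rho$, the set
$$
\{t\in[0,1]:\ |v_{\mathbf i}-v-tw|_\infty<\delta\text{ for some choice }\mathbf i\}
$$
has measure greater than $1/2$.

**Lemma 6.** *Suppose that $R$ exceeds a suitable absolute constant and that $(6k/\delta)^D\le R^{k/20}$. Then an array of independent uniform points is good with probability at least $1-2R^{-k/20}$.*

*Proof.* Let $F(z)=R^{-k}\sum_{\mathbf i}\Lambda(v_{\mathbf i}-z)$ and $\chi_j(\theta)=R^{-1}\sum_ie^{\mathrm i\theta\cdot V(U_{ji})}$. By (6),
$$
F(z)=\mathbb E_\Theta\Big[e^{-\mathrm i\Theta\cdot z}\prod_j\chi_j(\Theta)\Big].
$$
Let $F_0$ be the contribution of $|\Theta|_\infty\le T$. It is real by symmetry.

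*Step 1: high frequencies.* For $|\theta|_\infty>T$, Lemma 4 gives $\mathbb E|\chi_j(\theta)|^2\le R^{-1}+|\chi(\theta)|^2\le2/R$. The rows are independent, so $\mathbb E\sup|F-F_0|\le(2/R)^{k/2}$. Hence
$$
\sup|F-F_0|\le R^{-k/4}, \tag{7}
$$
except with probability at most $(4/R)^{k/4}\le R^{-k/20}$.

*Step 2: the first column is typical.* Partition $[0,k]^D$ into at most $(3k/\delta)^D$ boxes of side at most $\delta/2$. Call a choice *rare* if the box containing its sum receives less than a fraction $R^{-k/20}(3k/\delta)^{-D}$ of all choices. At most a fraction $R^{-k/20}$ of the choices are rare. The law of the array is invariant under permutations within rows, so the first column is rare with probability at most $R^{-k/20}$. Otherwise,
$$
F(v)\ge2^{-D}R^{-k/20}(3k/\delta)^{-D}\ge R^{-k/10}. \tag{8}
$$

*Step 3: conclusion.* Assume (7) and (8), and suppose that goodness fails for some $w$. Then $F(v+tw)=0$ on a subset of $[0,1]$ of measure at least $1/2$. On that subset, $u(t)=F_0(v+tw)$ satisfies $|u|\le R^{-k/4}$. Moreover, $|u^{(k+1)}|\le(DT\rho)^{k+1}\le R^{-k}$ everywhere. Lemma 1 in dimension one gives
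$$
R^{-k/10}\le F(v)\le R^{-k/4}+(4e)^kR^{-k/4}+R^{-k}.
$$
This is impossible when $R^{3/20}>12e$. $\square$

The failure probability in Lemma 6 is small enough that the SVM cannot discard all good first columns. Put $\bar s=\lfloor n/(\log n)^{12d^2}\rfloor$.

**Theorem 2.** *Let $n^\varepsilon\le s\le\bar s$. With high probability, for every nonzero polynomial $q$ of degree at most $cp_s$ there are $S\subseteq SV_C$ with $1\le|S|\le s$ and $\lambda>0$ such that*
$$
\|\lambda f_S-q\|\le n^{-cp_s}\|q\|.
$$

*Proof.* For a small constant $c_0$, set
$$
k=\lfloor s/4\rfloor,\qquad R=\big\lfloor(n/s)^{\varepsilon/(10(d+2))}\big\rfloor,\qquad p=\lfloor c_0p_s\rfloor,\qquad\delta=p^{-p/2}.
$$
Then $R\to\infty$ and $2kR\le\sqrt{ns}=o(nh^d)$. Also $p\ge n^{\varepsilon/(d+2)}$, so $R\le p^{1/10}$ and $\rho\ge p^{-p/6}$. If $c_0$ is small enough,
$$
D\log(6k/\delta)\le Ap^{d+1}\log n\le Ac_0^{d+1}s\log(en/s)\le\tfrac1{20}k\log R .
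$$
Thus Lemma 6 applies.

*Step 1: good arrays of support vectors.* Fix a cell $Q=z+h\Omega$ and a class $y$, without reference to the SVM. Condition on the labels and on which points fall in $Q$. Except with probability $e^{-cnh^d}$, each class has between $cnh^d$ and $Anh^d$ points there. The rescaled points $U_i=(X_i-z)/h$ are independent, with densities between $\kappa^2$ and $\kappa^{-2}$.

The density for class $y$ is a mixture that gives weight $\kappa^2$ to the uniform law. As in [12], reveal the mixture components. Except with probability $e^{-cnh^d}$, this provides $2kR$ independent uniform points of class $y$. Use them to fill columns $2,\dots,R$ of two arrays.

Call an ordered $k$-tuple of distinct points of the other class in $Q$ *bad* for an array if using it as the first column does not give a good array. By Lemma 6 and the density bound, a given tuple is bad with probability at most $2\kappa^{-2k}R^{-k/20}$. Taking expectations, we find that except with probability $4R^{-k/40}$, each array has at most
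$$
\big(Anh^d\kappa^{-2}R^{-1/40}\big)^k<(c_1nh^d/2)^k
$$
bad tuples. By a union bound, with high probability this holds for all $2h^{-d}$ pairs $(Q,y)$.

Now take the pair given by Proposition 1. Its bounded support vectors of the other class form at least $(c_1nh^d-2k)^k\ge(c_1nh^d/2)^k$ tuples, even after any $k$ of them are removed. We can therefore complete both arrays to disjoint good arrays whose entries all belong to $SV_C$.

*Step 2: prescribing the moments.* Let $|w|_\infty\le\rho$. Two subsets of $[0,1]$ of measure greater than $1/2$ intersect. Hence there are $t\in[0,1]$ and a choice in each array with
$$
|v_{\mathbf i}-v-tw|_\infty<\delta,\qquad|v'_{\mathbf i'}-v'-(1-t)w|_\infty<\delta .
$$
From every row whose chosen entry is not the first, put both the chosen entry and the first entry into $S$. These two points have opposite labels. If $y=1$, carry out the construction with $-w$ instead. In either case,
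$$
|S|\le4k\le s,\qquad\sum_{i\in S}\sigma_i=0,\qquad\Big|\sum_{i\in S}\sigma_iV(U_i)-w\Big|_\infty\le2\delta. \tag{9}
$$

*Step 3: from moments to scores.* Let $r=\lfloor p/50\rfloor$, $\deg q\le r$ and $\|q\|=1$. The polynomial $q(\cdot+z)$ has coefficient norm at most $A^r$. Lemma 2 gives numbers $a_\nu$, indexed by $1\le|\nu|\le p$, with
$$
\sum_\nu|a_\nu|\le A^rr^{6r}\le p^{p/8},\qquad\Big\|q-\sum_\nu a_\nu H_\nu(\cdot-z)\Big\|\le A^r/r! .
$$
Put $w_\nu=p^{-p/3}h^{-|\nu|}a_\nu$. Since $1/h\le p^{1/24}$, we have $|w|_\infty\le p^{-p/6}\le\rho$. Take $S$ as in (9), and expand each $G(x-z-hU_i)$ to degree $p$ by (5). The terms with $\nu=0$ cancel, and we obtain
$$
\big\|p^{p/3}f_S/C-q\big\|\le\frac{A^r}{r!}+p^{p/3}\big(2\delta De^{\gamma d}+n\tau_p\big)\le n^{-cp_s}.
$$
In particular, $S$ is nonempty. $\square$

**Remark 1.** Theorems 1 and 2 match up to a constant factor in the degree. In this sense $s$ support vectors are worth $p_s^d$ real parameters, which is of order $s^{d/(d+1)}$ when $s\le n^{1-\varepsilon}$.

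## 4 Statistical Consistency and Rates

Theorem 1 controls the estimation error and Theorem 2 the approximation error. Theorem 1 also limits what any selection rule can achieve.

### 4.1 An upper bound

Let $\mathcal E(\ell)=\inf_{\deg q\le\ell}\int_\Omega|\eta-q|\,dx$. This tends to zero as $\ell\to\infty$ for every $\eta$.

**Theorem 3.** *For all $m\ge1$ and all capacities,*
$$
\mathbb E\big[M^\star-M(\hat g_s)\big]\le A\Big(\mathcal E\big(cp_{\min\{s,\bar s\}}\big)+\sqrt{p_s^d/m}+n^{-K}\Big).
$$

*Proof.* Condition on a training sample for which Theorem 1 holds with $s$ and Theorem 2 holds with $\min\{s,\bar s\}$. The other samples contribute at most $An^{-K}$.

*Step 1: uniform deviation.* Let $\Delta$ be the largest absolute difference between calibration frequency and probability over the events $\{f_S(X)>t\}$ and $\{f_S(X)>t,\,Y=0\}$, with $S$ admissible and $t$ real. Enclose each set $\{f_S>t\}$ between the polynomial sets of Theorem 1 and apply (V1). This gives
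$$
\mathbb E\Delta\le A\big(\sqrt{p_s^d/m}+n^{-K}\big).
$$

*Step 2: a good candidate.* Let $\ell=cp_{\min\{s,\bar s\}}$. Choose $q\ne0$ of degree at most $\ell$ with $\int|\eta-q|\le\mathcal E(\ell)+n^{-K}$. Then $\int|q|\le3$, so $\|q\|\le A\ell^{2d}$ by (3). Theorem 2 gives an admissible $S_0$ and $u=\lambda f_{S_0}$ with $\int|\eta-u|\le\mathcal E(\ell)+2n^{-K}$.

Write $E_0=\hat E_{S_0}=\{u>t\}$, and let $\bar u,\bar t$ be $u,t$ truncated to $[0,1]$. For every set $E$ we have $(\bar u-\bar t)(\phi_E-\mathbf 1_{E_0})\le0$. Also $\int\phi_E\,d\mu\le b\pi_0\le\mu(E_0)+\Delta+1/m$. Writing $\eta=(\eta-\bar u)+(\bar u-\bar t)+\bar t$ and taking the supremum over $E$, we get
$$
\pi_0M^\star-\int_{E_0}\eta\,d\mu\le\int|\eta-u|\,d\mu+\Delta+1/m .
$$

*Step 3: conclusion.* The selected set $\hat E$ satisfies $\int_{\hat E}\eta\,d\mu\ge\int_{E_0}\eta\,d\mu-2\Delta$ and $\mu(\hat E)\le b\pi_0+\Delta$. Therefore
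$$
\pi_0M(\hat E)\ge\int_{\hat E}\eta\,d\mu-(\mu(\hat E)-b\pi_0)_+\ge\int_{E_0}\eta\,d\mu-3\Delta .
$$
Combine the three steps and use $d\mu\le\kappa^{-1}dx$. $\square$

### 4.2 Lower bounds and the smoothness threshold

Let $\mathcal D_\beta$ consist of the distributions satisfying (1), with the given $\pi_0$, for which $\eta-\pi_0$ lies in a fixed ball around zero in the Hölder space $C^\beta(\Omega)$. In this subsection constants may also depend on $b$, $\beta$ and the radius of the ball.

**Theorem 4.** *(i) Every classifier $\hat g$ based on $N$ observations satisfies*
$$
\sup_{\mathcal D_\beta}\mathbb E[M^\star-M(\hat g)]\ge cN^{-\beta/(2\beta+d)}.
$$
*(ii) For each $n$ and $s$ there is a distribution in $\mathcal D_\beta$ under which, with high probability,*
$$
M^\star-M(\{f_S>t\})\ge c\,p_s^{-\beta}
$$
*simultaneously for all $t\in\mathbb R$ and all $S\subseteq SV_C$ with $1\le|S|\le s$.*

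*Proof.* Fix a nonzero smooth function $\psi$ with $|\psi|\le1$, supported inside $\Omega$ and odd about its center. For an integer $L$ and signs $\omega_j$, $j\in\{0,\dots,L-1\}^d$, put $\psi_\omega(x)=\sum_j\omega_j\psi(Lx-j)$. Let $X$ be uniform and $\eta=\pi_0+\zeta\psi_\omega$, where $\zeta=cL^{-\beta}$. For small $c$, all these distributions belong to $\mathcal D_\beta$.

Let $\theta=\sup\{\int_E\psi:|E|=b\pi_0\}$, which is positive. Since $\psi_\omega(X)$ and $\psi(X)$ have the same law, every set $E$ satisfies
$$
\pi_0\big(M^\star-M(E)\big)\ge\zeta\Big(\theta-\int\phi_E\psi_\omega\Big). \tag{10}
$$
Draw $\omega$ uniformly at random.

(i) This is the usual hypercube argument; see [1]. Changing one sign changes the law of the sample by at most $AN\zeta^2L^{-d}$ in Kullback–Leibler divergence. Each bump has $L^1$ norm at most $L^{-d}$. Pinsker's inequality, summed over the bumps, gives $\mathbb E\int\phi_{\hat g}\psi_\omega\le A(N\zeta^2L^{-d})^{1/2}$. This is at most $\theta/2$ when $L$ is a large multiple of $N^{1/(2\beta+d)}$. Now use (10).

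(ii) Let $\ell=Ap_s$ be the degree in Theorem 1, which does not depend on $\omega$ or $L$. For every $E$,
$$
\int_E\psi_\omega=\int_\Omega\psi(x)\,\frac1{L^d}\sum_j\omega_j\mathbf 1_E\Big(\frac{j+x}L\Big)\,dx .
$$
By (V1), $\mathbb E_\omega\sup_{E\in\mathcal P_\ell}|\int_E\psi_\omega|\le A(\ell/L)^{d/2}$. Taking $L$ to be a large multiple of $p_s$, we can fix $\omega$ for which the supremum is at most $\theta/4$. Under this distribution, Theorem 1 shows that with high probability all the sets $E=\{f_S>t\}$ satisfy
$$
\Big|\int\phi_E\psi_\omega\Big|\le\Big|\int_E\psi_\omega\Big|\le\theta/4+n^{-K}\le\theta/2 .
$$
Again use (10). $\square$

**Corollary 1.** *Let $m=n$. The minimax rate over $\mathcal D_\beta$ is $n^{-\beta/(2\beta+d)}$, and selection among bounded support vectors attains it if and only if $\beta>1/2$. More precisely:*

*(i) If $\beta>1/2$ and $s=\lceil n^{(d+1)/(2\beta+d)}\rceil$, then*
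$$
\sup_{\mathcal D_\beta}\mathbb E[M^\star-M(\hat g_s)]\le An^{-\beta/(2\beta+d)}.
$$
*(ii) If $\beta\le1/2$, every rule for choosing $S\subseteq SV_C$ and a threshold has worst-case expected loss at least $c(n/\log n)^{-\beta/(d+1)}$, even if it knows the distribution. The classifier $\hat g_n$ attains this bound up to a power of $\log n$.*

*Proof.* Jackson's theorem gives $\mathcal E(\ell)\le A\ell^{-\beta}$ on $\mathcal D_\beta$. Take $K\ge\beta$ and $\varepsilon$ small. In (i) we have $s\le\bar s$ and $p_s\asymp n^{1/(2\beta+d)}$, so Theorem 3 gives the bound. Part (ii) follows from Theorems 4(ii) and 3 with $s=n$.

It remains to identify the minimax rate. Run the proof of Theorem 3 with the scores $f_S$ replaced by all nonconstant polynomials of degree at most $n^{1/(2\beta+d)}$. This gives the upper bound $An^{-\beta/(2\beta+d)}$ for every $\beta$, and Theorem 4(i) matches it. The bound in (ii) is of strictly larger order, including at $\beta=1/2$. $\square$

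## 5 Extension to All Support Vectors

The weights of free support vectors depend on the whole sample, so Lemma 5 does not apply to them directly. Nevertheless, they can produce only a few irregular scores. Define $\hat g_s^{\,\mathrm{all}}$ as in Definition 1, with $SV$ in place of $SV_C$. Then $\hat g_n^{\,\mathrm{all}}$ is the empirical form of the exhaustive search in [9].

**Theorem 5.** *Theorem 3 holds for $\hat g_s^{\,\mathrm{all}}$ with $p_s^d$ replaced by $p_s^d+N_n$. In particular, for every distribution satisfying (1),*
$$
\mathbb E\,M(\hat g_n^{\,\mathrm{all}})\to M^\star\qquad\text{whenever}\qquad\frac{m}{n^{d/(d+1)}(\log n)^{5d+2}}\to\infty .
$$

*Proof.* Work on the events of Proposition 1 and Lemma 5, with $p=\lceil p_s\rceil$. Associate with $S$ the vector $\sum_{i\in S}(\alpha_i\sigma_i/C)V(X_i)$. If two distinct admissible subsets contain the same free support vectors, the difference of their vectors is covered by Lemma 5. So at most one of the two has maximum norm below $n^{-Bp}/2$.

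By Lemma 3, all but at most $2^{N_n}$ admissible subsets therefore give $Ap_s$-regular scores. The superlevel sets of one score are nested. Hence the exceptional scores induce at most $2^{N_n}(v+1)$ labelings of $v$ points, and their superlevel sets have VC dimension at most $2N_n+2$.

Step 1 of the proof of Theorem 3 now gives $\mathbb E\Delta\le A\big(\sqrt{(p_s^d+N_n)/m}+n^{-K}\big)$. Steps 2 and 3 are unchanged. $\square$

**Remark 2.** Let $m=n$. On $\mathcal D_\beta$, the exhaustive search has expected loss at most $n^{-\min\{\beta,1/2\}/(d+1)}$, up to logarithmic factors. With the value of $s$ in Corollary 1(i), $\hat g_s^{\,\mathrm{all}}$ is minimax optimal for $1/2<\beta<d/2$, because then $N_n\le p_s^d$.

## 6 Conclusions

A Gaussian SVM with fixed bandwidth contains, among the subsets of its bounded support vectors, a rescaled approximate copy of every polynomial of degree up to about $n^{1/(d+1)}$. Those subsets produce essentially no more complicated level sets. The first fact makes deletion minimax optimal above smoothness $1/2$. The second prevents exhaustive search from overfitting and rules out optimality at lower smoothness.

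These results are asymptotic and concern the exact maximizer. They do not analyze the greedy algorithm of [9]. The subsets in Theorem 2 rely on cancellation to about $p_s\log n$ bits, and we do not know whether they can be found efficiently. It also remains open whether free support vectors can circumvent the lower bound of Theorem 4(ii).

## References

1. J.-Y. Audibert and A. B. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.* 35, 2007.
2. L. Becchetti et al. On the multidimensional random subset sum problem. arXiv:2207.13944.
3. P. Borwein, T. Erdélyi and G. Kós. Littlewood-type problems on $[0,1]$. *Proc. London Math. Soc.* 79, 1999.
4. S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 2005.
5. C. J. C. Burges. Simplified support vector decision rules. *ICML*, 1996.
6. C. Calcaterra and A. Boldt. Approximating with Gaussians. arXiv:0805.3795.
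7. A. Carbery, M. Christ and J. Wright. Multidimensional van der Corput and sublevel set estimates. *J. Amer. Math. Soc.* 12, 1999.
8. A. Cotter, S. Shalev-Shwartz and N. Srebro. Learning optimally sparse support vector machines. *ICML*, 2013.
9. D. Fraiman and R. Fraiman. Imbalanced classification under capacity constraints. arXiv:2605.03289.
10. R. Hoberg and T. Rothvoss. A Fourier-analytic approach for the discrepancy of random set systems. *SODA*, 2019.
11. H. Lin and M. Reimherr. Fixed-Gaussian spectral algorithms: minimax optimal rates for misspecified learning and transfer. arXiv:2501.10870.
12. G. S. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures Algorithms* 12, 1998.
13. E. Natale, D. Ferré, G. Giambartolomei, F. Giroire and F. Mallmann-Trenn. On the sparsity of the strong lottery ticket hypothesis. arXiv:2410.14754.
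14. A. Pensia, S. Rajput, A. Nagle, H. Vishwakarma and D. Papailiopoulos. Optimal lottery tickets via SubsetSum: logarithmic over-parameterization is sufficient. arXiv:2006.07990.
15. I. Steinwart. Sparseness of support vector machines: some asymptotically sharp bounds. *NIPS*, 2003.
16. Y. Yomdin. Remez-type inequality for smooth functions. arXiv:1306.3641.
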